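# PREDICTION AND OPTIMIZATION IN REPEATED GAMES WITH IMPERFECT MONITORING

Claude

*Autonomous unpublished manuscript*

Nachbar (1997, 2005) showed that, under perfect monitoring, a player who learns to predict play on a diverse set of strategies has no best response in that set. The player must lack a weakly dominant action, and must either be impatient or have a pure maxmin payoff below his minmax payoff. This paper extends the theorem to imperfect public and private monitoring, using a diversity condition that Nachbar's neutrality implies when monitoring is perfect. Each opposing action must have a *telltale* signal. Given the actions and the public signal, private signals must have full support and be independent or nearly so. The noise may be arbitrarily large. When there is no public signal, the impossibility holds at every discount factor for every player without a weakly dominant action, a statement that is false under perfect monitoring. For purely private, independent, full support signals, the telltale condition is necessary as well as sufficient. An example shows that the restriction on correlation cannot be dropped.

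KEYWORDS: Repeated games, Bayesian learning, private monitoring, merging.

## 1. INTRODUCTION

### 1.1. *Overview*

Kalai and Lehrer (1993) proved that optimizing players who learn to predict the path of a repeated game come to play approximately as in a Nash equilibrium. One might try to justify the prediction hypothesis by naming a set of *conventional* strategies, on which players can learn to predict and within which they can find best responses. The main Theorem of Nachbar (1997) says that, in many games, no such set is free of built-in coordination.

That theorem, like its generalization in Nachbar (2005), assumes perfect monitoring, and the proof depends on the assumption. It confronts a conventional pure strategy with an "evil twin," which runs the same program on the same history and so always knows what the original will do. If each player privately misreads the other's action now and then, the twin no longer has the history. Moreover, the errors give a pure strategy a private source of randomness, and randomization is a known way around the theorem. One might therefore expect noise to reconcile prediction with optimization.

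This paper shows that, for a large class of monitoring structures, it does not. Independent private noise in fact spreads the conflict to games and discount factors for which there is none under perfect monitoring.

The remainder of this section describes the results, illustrates the main step, and reviews earlier work. Section 2 sets out the model and Section 3 states the results. The longer proofs are in the Appendix.

### 1.2. *An Informal Exposition*

#### 1.2.1. *Monitoring*

After each period, both players see a public signal and each sees a private signal. Any of the three may be trivial. Given the actions and the public signal, the private signals have full support.

Two further restrictions are imposed. First, each opposing action must have a telltale signal. Without a public signal, this means that for each action there is some signal that it makes more likely than any other action does. The margin can be arbitrarily small. Without private signals, it means that no action produces the same signal distribution as a mixture of the others. Second, the private signals must be independent, or nearly so, given the actions and the public signal.

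#### 1.2.2. *Conventional Strategies*

Nachbar motivates neutrality by arguing that a conventional program should stay conventional when its inputs and outputs are translated. I apply this principle to signals. If a pure strategy is conventional, then either player may conventionally run it on scripted private signals and relabel its output. I also retain the requirement that every conventional strategy have a conventional pure strategy in its support. A set with these properties is called *diverse*. Under perfect monitoring there is nothing to script, and every neutral set is diverse.

#### 1.2.3. *The Main Result*

Suppose that monitoring is as above, the conventional set is diverse, and a player has no weakly dominant action. The Theorem states that he cannot both predict all conventional play and have a conventional best response in any of three cases:

1. He is sufficiently impatient.
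2. His pure maxmin payoff is below his minmax payoff.
3. There is no public signal.

Under perfect monitoring, the first two cases give the Theorem of Nachbar (1997). The third needs neither impatience nor any further condition on payoffs.

Section 3.4 shows that neither the telltale condition nor the bound on correlation can be deleted. It also shows that, if all computable strategies are conventional, both can be replaced by statistical identifiability of actions.

### 1.3. *An Example*

Consider Matching Pennies in which each player sees the other's action incorrectly with probability $\chi\in(0,1/2)$, independently across players and periods. Let $s$ be a conventional pure strategy for player 1. Running $s$ on player 2's data need not reveal what player 1 will do. For instance, $s$ might play the parity of all of player 1's past signals.

Instead, run $s$ on an imaginary history in which player 1 loses every period and never misreads a signal. This produces a sequence $a_1,a_2,\ldots$ for player 1 and a winning sequence $x_1,x_2,\ldots$ for player 2. By diversity, some conventional profile plays these sequences, so player 1 must learn to predict under it. The difficulty is that prediction is promised only almost surely, and the infinite error-free history has probability zero.

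Bayes's rule bridges the gap. Prediction implies that the prior probability of a typical noisy record of length $T$ is within a factor $e^{o(T)}$ of its true probability. Action sequences that differ from $x$ in a fixed fraction of periods are exponentially unlikely to produce a typical record. So the prior must put weight $e^{-o(T)}$ on sequences that differ from $x$ in $o(T)$ periods. The error-free record then has prior probability at least $(1-\chi)^Te^{-o(T)}$. But that probability equals

$$\prod_{t\le T}\bigl(1-\chi-(1-2\chi)e_t\bigr),$$

where $e_t$ is the probability that player 1, on the error-free record, assigns to the wrong action in period $t$. Hence the $e_t$ average to zero. On this record player 1 usually foresees $x_t$, and $s$ nevertheless picks the losing action. Every finite part of the record has positive prior probability, so $s$ is not a best response.

### 1.4. *Remarks on the Literature*

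The closest work is Nachbar (1997, 2005). The framework, the twin, the reduction to pure strategies, and the payoff conditions in cases 1 and 2 come from those papers. Nachbar (2001) and Foster and Young (2001) prove impossibility results with private payoffs and observed actions. Passing to imperfect *public* monitoring is a modest step, because the twin still has the history. The contribution here is the treatment of private signals.

Several papers examine ways around the impossibility. Leike, Taylor, and Fallenstein (2016) and Wyeth, Hutter, Leike, and Taylor (2025) construct rich classes of randomizing strategies that contain their own Bayesian best responses. These classes violate the pure strategy requirement. Norman (2022) obtains positive results by asking only that optimizing play be learnable. Noguchi (2015) characterizes learnable sets. Kalai and Lehrer (1995) and Noguchi (2019) study merging and convergence when actions are not perfectly observed.

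The proof of Proposition 1 uses exponentially powerful tests to control a prior, a method due to Schwartz (1965). Case 3 is related to the anti-folk theorems of Matsushima (1991) and Pęski (2012), in which noisy monitoring and restrictions on strategies eliminate dynamic incentives. Noise alone does not eliminate them; see Matsushima (2004). Here it is accurate prediction that does so.

## 2. BACKGROUND ON REPEATED GAMES WITH SIGNALS

### 2.1. *Basic Definitions*

Everything is stated for player 1. Player 2's payoffs play no role, and the players can be interchanged.

The action sets $A$ and $B$ are finite, with at least two elements each. Player 1's expected stage payoff is $u:A\times B\to[0,1]$. He maximizes the expectation of $\sum_{t\geq 1}\delta^{t-1}u(a_t,b_t)$, where $\delta\in[0,1)$. Let $\bar V=1/(1-\delta)$ and

$$\rho=\min_a\max_b\Bigl[\max_{a'}u(a',b)-u(a,b)\Bigr],\qquad M=\max_a\min_b u(a,b),\qquad m=\max_{\alpha\in\Delta(A)}\min_b u(\alpha,b).$$

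An action is *weakly dominant* if it is a best reply to every $b$. There is no such action iff $\rho>0$. By the minimax theorem, $m$ is the minmax payoff.

After actions $(a,b)$, a triple $(w,y,z)$ is drawn from a finite set $W\times Y\times Z$ according to a known law $\pi(w,y,z\mid a,b)$. Player 1 observes only $(a,w,y)$ and player 2 only $(b,w,z)$. The letter $\pi$ also denotes marginals, conditionals, and extensions to mixed actions. Let $W(a,b)$ be the support of $\pi(w\mid a,b)$, and let $p$ be the least positive value of $\pi(w,y,z\mid a,b)$.

Monitoring is *private* if $W$ is a singleton, and *public* if $Y$ and $Z$ are singletons. It is *perfect* if it is public and $w=(a,b)$. Private signals are *conditionally independent* if $y$ and $z$ are independent given $(a,b,w)$.

A *strategy* maps a player's finite histories of observations to mixed actions. A pure strategy $s$ is *in the support of* $\sigma$ if $\sigma(h)$ gives $s(h)$ positive probability for every $h$.

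### 2.2. *Beliefs*

By Kuhn's Theorem, player 1's belief can be represented by a single strategy $\tau$ of player 2. A history $h$ of player 1 is *possible* if it has positive probability when player 2 follows $\tau$ and player 1 takes the actions recorded in $h$.

At a possible $h$, Bayes's rule gives a posterior $\mu_h$ over player 2's histories and a forecast $\beta_h\in\Delta(B)$ of player 2's next action. Neither depends on player 1's strategy. The history at the start of period $t$ is written $h_t$.

### 2.3. *Prediction*

DEFINITION 1: Player 1 *learns to predict* under $(\sigma_1,\sigma_2)$ iff, almost surely under that profile:

1. every $h_t$ is possible; and
2. the distance between the conditional laws of $(a_t,w_t,y_t)$ given $h_t$, under $(\sigma_1,\sigma_2)$ and under $(\sigma_1,\tau)$, tends to zero.

Thus the player need only forecast his own next observation. Under perfect monitoring, this is the one-period case of Definition 2 in Nachbar (1997).

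Blackwell and Dubins (1962) show that conditional laws merge almost surely if the true law of the observations is absolutely continuous with respect to the subjective law. In particular, let $\tau^c$ be the belief that player 2 picks an action uniformly at random and repeats it forever. With this belief, player 1 learns to predict whenever $\sigma_2$ is a constant pure strategy.

### 2.4. *Optimization*

At a possible $h$, let $V(h)$ be the supremum of player 1's expected continuation payoffs, discounted to the current date. Let $V(h,a)$ be the supremum over continuations that begin with $a$. Since he can always repeat a maxmin mixed action, $m\bar V\le V(h)\le\bar V$.

DEFINITION 2: A strategy $\sigma$ is a *uniform $\varepsilon$-best response* to $\tau$ iff its continuation payoff is at least $V(h)-\varepsilon$ at every $h$ that has positive probability under $(\sigma,\tau)$. It is a *best response* iff this holds for $\varepsilon=0$.

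These are Nachbar's definitions. If $\delta>0$, every ex ante optimal strategy is a best response.

For a pure strategy $s$, let $\Lambda(s)$ be the supremum of the *loss* $V(h)-V(h,s(h))$ over possible histories $h$ whose recorded actions are those prescribed by $s$.

## 3. THE CONFLICT UNDER IMPERFECT MONITORING

### 3.1. *Conventionality and Diversity*

Let $\hat\Sigma_1\times\hat\Sigma_2$ be a nonempty set of *conventional* strategy profiles.

A pure strategy $s$ of player 1 and a *script* $\phi:A\times W\to Y$ generate, from any sequence of public signals, the *scripted history*

$$h_1^*=\varnothing,\qquad a_t=s(h_t^*),\qquad h_{t+1}^*=h_t^*\cdot\bigl(a_t,w_t,\phi(a_t,w_t)\bigr).\tag{1}$$

Both $h_t^*$ and $a_t$ are functions of $w^{t-1}=(w_1,\ldots,w_{t-1})$.

DEFINITION 3: The conventional set is *diverse* iff:

1. every $\sigma\in\hat\Sigma_1$ has a pure $s\in\hat\Sigma_1$ in its support; and
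2. for every pure $s\in\hat\Sigma_1$, every script $\phi$, and every $g:A\to B$, some conventional profile almost surely plays $(a_t,g(a_t))$ in every period, with $a_t$ given by (1).

A natural closure property implies property 2. Given a pure strategy $s$ of player 1, either player can keep a simulated history, compute the action $a$ that $s$ prescribes there, and play a fixed function of $a$. He then appends to the simulated history the action $a$ and an element of $W\times Y$ that is a fixed function of $a$ and the signals he has just seen. Call the resulting strategy a *rewiring* of $s$.

Property 2 holds if all rewirings of pure strategies in $\hat\Sigma_1$ are conventional. This is true of the computable strategies. It is also true, for each $n$, of the automata with at most $n$ states and signal-driven transitions, since rewiring adds no states.

Under perfect monitoring, every set that is neutral in the sense of Nachbar (1997) is diverse. Property 1 is his Property 5. His Proposition 2 says that if a pure $s$ is conventional for player 1, then $g\circ s$ is conventional for player 2, where $g(a)$ is any selection of an action maximizing player 1's regret from $a$. Neutrality does not depend on payoffs, and with constant payoffs every $g$ is such a selection. This gives property 2.

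DEFINITION 4: *Conventional Prediction* holds for $\tau$ iff player 1 learns to predict under every conventional profile. *Conventional Optimization* holds for $\tau$ iff $\hat\Sigma_1$ contains a best response to $\tau$.

### 3.2. *Telltale Signals and Correlation*

ASSUMPTION T: There are signals $y^*=y^*(a,b,w)\in Y$ such that the following hold for every $(a,b)$.

(a) If $w\in W(a,b)$, then $\pi(w,y,z\mid a,b)>0$ for all $y,z$.

(b) If $w\in W(a,b)\cap W(a,b')$, then $\pi(y^*\mid a,b',w)\le\pi(y^*\mid a,b,w)$.

(c) For $\beta\in\Delta(B)$, the likelihood ratio

$$R_{ab}^\beta(w)=\frac{\pi(w,y^*\mid a,\beta)}{\pi(w,y^*\mid a,b)}$$

equals 1 for all $w\in W(a,b)$ only if $\beta(b)=1$.

Perfect monitoring satisfies Assumption T. Public monitoring satisfies it iff no $\pi(\cdot\mid a,b)$ is a mixture of the $\pi(\cdot\mid a,b')$, $b'\ne b$. Private monitoring with full support satisfies it iff

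$$\text{for each }(a,b)\text{ there is a }y\text{ with }\pi(y\mid a,b)>\pi(y\mid a,b')\text{ for all }b'\ne b.\tag{2}$$

LEMMA K: *Under Assumption T, there is a $\kappa>0$ such that, for all $a,b,\beta$,*

$$2\Bigl(1-\sum_{w\in W(a,b)}\pi(w\mid a,b)\sqrt{R_{ab}^\beta(w)}\Bigr)\ge\kappa\,(1-\beta(b))^2.$$

Fix such a $\kappa$. Let $p^*$ be the least value of $\pi(y^*\mid a,b,w)$ over all $a$, $b$, and $w\in W(a,b)$. Correlation is measured by

$$\gamma=\max_{a,b}\sum_{w\in W(a,b)}\sum_y\pi(w,y\mid a,b)\,\mathrm{KL}\bigl(\pi_Z(\cdot\mid a,b,w,y)\,\big\|\,\pi_Z(\cdot\mid a,b,w,y^*)\bigr),$$

where $\pi_Z$ is the conditional law of $z$ and KL is relative entropy. Private signals are conditionally independent iff $\gamma=0$. Put $\eta=\sqrt{\gamma/\kappa}$.

### 3.3. *Main Results*

The first proposition carries prediction from the histories that actually occur over to a scripted history.

PROPOSITION 1: *Suppose that Assumption T holds. Fix a pure $s$ and a map $g:A\to B$. Use the script $\phi(a,w)=y^*(a,g(a),w)$ in (1), and put $x_t=g(a_t)$. Suppose that player 1 learns to predict under a profile that almost surely plays $(a_t,x_t)$ in every period. Then, under that profile, every $h_t^*$ is almost surely possible, and the forecast errors $e_t=1-\beta_{h_t^*}(x_t)$ satisfy*

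$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,e_t\le\eta.$$

The second turns accurate forecasts on the scripted history into losses.

PROPOSITION 2: *Suppose that Assumption T holds, the conventional set is diverse, and Conventional Prediction holds. Then every pure $s\in\hat\Sigma_1$ satisfies the following.*

1. $\Lambda(s)\ge\rho-\delta\bar V-2\eta$.
2. $\Lambda(s)\ge m-M-\bar V\bigl(3\eta/p^*+\sqrt{\gamma/2}\bigr)$.
3. *If monitoring is private, then $\Lambda(s)\ge\rho-\bar V\bigl(\delta^L+2Lp^{-L}\eta\bigr)$ for every integer $L\ge1$.*

Lemma K and both propositions are proved in the Appendix.

THEOREM: *Suppose that Assumption T holds, that player 1 has no weakly dominant action, and that at least one of the following is true.*

1. $\delta<\rho/(1+\rho)$.
2. $M<m$.
3. *Monitoring is private.*

*If private signals are conditionally independent, then for every diverse conventional set and every belief, either Conventional Prediction or Conventional Optimization fails.*

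*The same is true whenever $\gamma<\bar\gamma$. Here $\bar\gamma>0$ depends only on $u$, $\delta$, and positive lower bounds for $\kappa$ in case 1, for $\kappa$ and $p^*$ in case 2, and for $\kappa$ and $p$ in case 3.*

PROOF: In case 3, fix $L$ with $\delta^L\bar V<\rho$. In each case, the corresponding bound in Proposition 2 is positive at $\gamma=0$. It remains positive for $\gamma$ below a threshold that depends only on the stated quantities.

Suppose that Conventional Prediction holds, and let $\sigma\in\hat\Sigma_1$. Choose a pure $s\in\hat\Sigma_1$ in its support. Since $\Lambda(s)>0$, there is a possible history $h$, consistent with $s$, at which $V(h,s(h))<V(h)$. This history has positive probability under $(\sigma,\tau)$. The continuation payoff of $\sigma$ there is at most $\sum_a\sigma(h)(a)V(h,a)<V(h)$. So $\sigma$ is not a best response. *Q.E.D.*

REMARK 1: Assumption M of Nachbar (1997) requires $\max_a u(a,g(a))<m$ for a particular $g$, and so implies $M<m$. Perfect monitoring satisfies Assumption T with $\gamma=0$. Cases 1 and 2 therefore contain both parts of his Theorem.

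REMARK 2: The dominance hypothesis is necessary. The constant pure strategies form a diverse set, on which Conventional Prediction holds for $\tau^c$. Always playing a weakly dominant action is a best response to $\tau^c$. Thus, under conditionally independent private monitoring satisfying Assumption T, and for any $\delta$, some diverse set and belief satisfy both properties *iff* player 1 has a weakly dominant action.

REMARK 3: The conclusion of case 3 is false under perfect monitoring. Let player 1's payoffs be as follows, so that neither action is weakly dominant.

| | $b^0$ | $b^1$ | $b^2$ |
|---|---|---|---|
| $a^1$ | 0 | 1 | 1/2 |
| $a^2$ | 0 | 1/2 | 1 |

Let the constant pure strategies be conventional. Player 1 believes that player 2 chooses his first action uniformly, repeats it as long as player 1 repeats his own, and plays $b^0$ forever once player 1 switches. Conventional play is predicted exactly from period 2 on.

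The two initial actions are symmetric, and after an initial $b^0$ all continuations pay 0. After $b^1$ or $b^2$, switching yields at most 1 in total, while staying yields at least $\bar V/2$. So both constant strategies are best responses if $\delta\ge1/2$. By the Theorem, arbitrarily small independent observation errors with full support rule out every such construction.

REMARK 4: Cases 1 and 2 also cover almost perfect private monitoring with highly correlated errors. Suppose that $\pi$ has full support, $Y=B$, and $y\ne b$ with probability at most $\chi\le1/3$. Take $y^*=b$. Then $p^*\ge2/3$ and $\gamma\le\chi\log(1/p)$. Since $2(1-\sqrt R)\ge1-R$, one can take $\kappa=1/2$. It therefore suffices that $\chi\log(1/p)$ be below a threshold depending only on $u$ and $\delta$.

REMARK 5: If a uniform $\varepsilon$-best response always gives probability at least $\nu$ to the action of a pure strategy $s$, the proof of the Theorem shows that $\varepsilon\ge\nu\Lambda(s)$. So the Theorem extends to small $\varepsilon$ when property 1 of diversity holds with a common $\nu>0$, a strengthening of the kind used in Nachbar (2005). In case 3, with conditional independence and pure conventional strategies, it covers every $\varepsilon<\rho$ at every discount factor.

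REMARK 6: The losses in Proposition 2 occur at histories whose probability is positive but may be very small. That suffices to refute optimality and uniform $\varepsilon$ optimality. The Theorem does not assert that losses recur along typical play.

### 3.4. *Extensions*

The propositions in this subsection are proved in the Appendix.

#### 3.4.1. *The Role of the Monitoring Assumptions*

For independent private signals, Assumption T is exactly the right condition.

PROPOSITION 3: *Suppose that monitoring is private, with full support and conditionally independent signals. The following are equivalent.*

1. *Assumption T holds.*
2. *For every $u$ without a weakly dominant action, every $\delta$, and every diverse conventional set, no belief satisfies both Conventional Prediction and Conventional Optimization.*

Nor can the bound on correlation be removed, or be made independent of payoffs.

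PROPOSITION 4: *There are monitoring structures satisfying Assumption T, with fixed $\kappa$ and $p^*$ and arbitrarily small $\gamma>0$, each of which has the following property. There are a $2\times2$ game with $M<m$, a diverse conventional set closed under rewiring, and a belief, such that Conventional Prediction and Conventional Optimization hold for every $\delta$.*

#### 3.4.2. *Computable Strategies*

The counterexamples behind Propositions 3 and 4 use small conventional sets. If player 2 may conventionally play any computable sequence of actions, much less is needed of the monitoring. Call a strategy *computable* if an algorithm approximates its action probabilities to any requested precision at every history.

PROPOSITION 5: *Let $u$ and $\pi$ be rational valued, and suppose that $\rho>0$. Suppose that, for each $(a,b)$, the law of $(w,y)$ under $(a,b)$ is not a mixture of its laws under the $(a,b')$, $b'\ne b$. Let $\sigma$ be computable, and suppose that player 1 learns to predict under $(\sigma,x)$ for every computable action sequence $x$. Then, for every $\delta$ and every $\varepsilon<\rho/\#A$, $\sigma$ is not a uniform $\varepsilon$-best response.*

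This extends Propositions 4 and 5 of Nachbar (1997). It allows arbitrary correlation and does not need full support or telltale signals. Its proof finds the loss in expectation along actual play.

## APPENDIX

PROOF OF LEMMA K: Fix $(a,b)$, drop these subscripts, and take expectations over $w\sim\pi(\cdot\mid a,b)$. By T(b),

$$\mathbb ER^\beta=\sum_{b'}\beta(b')\sum_{w\in W(a,b)\cap W(a,b')}\pi(w\mid a,b')\frac{\pi(y^*\mid a,b',w)}{\pi(y^*\mid a,b,w)}\le1.$$

Since also $R^\beta\le1/p$,

$$2\bigl(1-\mathbb E\sqrt{R^\beta}\bigr)\ge\mathbb E\bigl(\sqrt{R^\beta}-1\bigr)^2\ge\frac p4\,\mathbb E(R^\beta-1)^2.$$

If $\beta(b)<1$, let $\beta'$ be $\beta$ conditioned on $B\setminus\{b\}$. Then $R^\beta-1=(1-\beta(b))(R^{\beta'}-1)$. By T(c) and compactness, $\mathbb E(R^{\beta'}-1)^2$ is bounded away from zero on $\Delta(B\setminus\{b\})$. There are finitely many pairs $(a,b)$. *Q.E.D.*

PROOF OF PROPOSITION 1: Let $P$ be the law of play under the given profile. Let $Q$ be the law when player 1 plays $a_t$, as a function of the public signals, and player 2 follows $\tau$. Write $o^T=(w_t,y_t)_{t\le T}$ and $y_t^*=\phi(a_t,w_t)$.

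The realized history $h_t$ is almost surely possible, and $h_t^*$ differs from it only in the private signals. By T(a), $h_t^*$ is possible too.

*Step 1: The realized record.* Under $P$, the realized $(w_t,y_t)$ has conditional probability at least $p$ given $o^{t-1}$. By Definition 1, its conditional probability under $Q$ is positive, and the ratio of the two tends to 1. Hence

$$\frac1T\log\frac{Q(o^T)}{P(o^T)}\to0\qquad P\text{-almost surely}.\tag{3}$$

*Step 2: Where the prior puts its weight.* By T(c), the law of $(w,y)$ under $(a,x)$ lies outside the convex hull of its laws under the $(a,b)$, $b\ne x$. By separation, there is a function $f_{ax}(w,y)$ with mean 0 under $(a,x)$ and mean at least 1 under each $(a,b)$, $b\ne x$. Define

$$F_T=\sum_{t\le T}f_{a_tx_t}(w_t,y_t),\qquad N_T=\#\{t\le T:b_t\ne x_t\},$$

$$K_T=\sum_{t\le T:\ b_t=x_t}\log\frac{\pi(y_t^*\mid a_t,x_t,w_t)}{\pi(y_t^*\mid a_t,x_t,w_t,z_t)}.$$

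By Bayes's rule, the ratio in $K_T$ equals $\pi(z_t\mid a_t,x_t,w_t)/\pi(z_t\mid a_t,x_t,w_t,y_t^*)$. Relative entropy is convex in its first argument, so the logarithm has mean at most $\gamma$ under $(a_t,x_t)$.

Under $Q$, therefore, $F_T-N_T$ is a submartingale and $K_T-\gamma T$ is a supermartingale, both with bounded increments. Fix $\theta>0$. By Azuma's inequality, there is a $c>0$ such that the event

$$E_T=\{F_T-N_T<-\theta T\}\cup\{K_T>(\gamma+\theta)T\}$$

has $Q(E_T)\le2e^{-cT}$.

Let $\theta'=\min\{\theta,c/2\}$. With $P$-probability tending to 1, the record $o^T$ satisfies

$$Q(o^T)\ge2e^{-\theta'T}P(o^T),\qquad Q(E_T,o^T)\le e^{-cT/2}P(o^T),\qquad F_T\le\theta T.$$

The first inequality follows from (3). The second follows from Markov's inequality, since $\mathbb E_P[Q(E_T,o^T)/P(o^T)]\le Q(E_T)$. The third holds because, under $P$, $F_T$ is a martingale with bounded increments.

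Let $G_T=\{N_T\le2\theta T,\ K_T\le(\gamma+\theta)T\}$. If $F_T\le\theta T$ and $E_T$ fails, then $G_T$ holds. So a record satisfying the three inequalities has $Q(G_T,o^T)\ge e^{-\theta T}P(o^T)$.

With $P$-probability tending to 1, $w^T$ is such that these records have conditional $P$-probability at least $1/2$. Summing over them gives

$$Q(G_T,w^T)\ge\tfrac12e^{-\theta T}P(w^T).\tag{4}$$

*Step 3: Replacing the private signals.* The event $G_T$ depends only on $(b_t,w_t,z_t)_{t\le T}$. Under $Q$, neither player's strategy uses the $y_t$. So, conditional on $(b_t,w_t,z_t)_{t\le T}$, the $y_t$ are independent with laws $\pi(\cdot\mid a_t,b_t,w_t,z_t)$.

On $G_T$, the conditional probability that $y_t=y_t^*$ for all $t\le T$ is thus at least

$$p^{2\theta T}e^{-(\gamma+\theta)T}\prod_{t\le T}\pi(y_t^*\mid a_t,x_t,w_t).$$

Here T(a) handles the periods with $b_t\ne x_t$, and the bound on $K_T$ handles the rest. Let $o^{*T}=(w_t,y_t^*)_{t\le T}$. By (4), with $P$-probability tending to 1,

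$$\frac{Q(o^{*T})}{P(o^{*T})}\ge\tfrac12\,p^{2\theta T}e^{-(\gamma+2\theta)T}.\tag{5}$$

*Step 4: The scripted forecasts.* By the chain rule, the left side of (5) is $\prod_{t\le T}R_t$, where $R_t=R_{a_tx_t}^{\beta}(w_t)$ with $\beta=\beta_{h_t^*}$. Put $\xi_t=2(\sqrt{R_t}-1)$. These variables are uniformly bounded, and $\xi_t\ge\log R_t$. Since $\theta$ was arbitrary, (5) yields

$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E_P\,\xi_t\ge-\gamma.$$

By Lemma K, $\mathbb E_P[\xi_t\mid w^{t-1}]\le-\kappa e_t^2$. Hence $\limsup_T T^{-1}\sum_{t\le T}\mathbb E_P\,e_t^2\le\gamma/\kappa$. The Cauchy–Schwarz inequality completes the proof. *Q.E.D.*

PROOF OF PROPOSITION 2: For any $g$, diversity and Conventional Prediction make Proposition 1 applicable. I use its notation. The history $h_t^*$ is consistent with $s$ and almost surely possible, so $\Lambda(s)\ge V(h_t^*)-V(h_t^*,a_t)$ almost surely.

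*Part 1.* Choose $g$ so that

$$\max_{a'}u(a',g(a))-u(a,g(a))\ge\rho\quad\text{for every }a.\tag{6}$$

At $h_t^*$, replacing $a_t$ by a best reply to $x_t$ raises the expected current payoff by at least $(1-e_t)\rho-e_t\ge\rho-2e_t$. It lowers future payoffs by at most $\delta\bar V$. Take expectations, average over $t$, and apply Proposition 1.

*Part 2.* Choose $g(a)$ to minimize $u(a,\cdot)$, so that $u(a_t,x_t)\le M$. I claim that

$$V(h_t^*,a_t)\le M+\delta\,\mathbb E\bigl[V(h_{t+1}^*)\mid w^{t-1}\bigr]+\bar V\bigl(3e_t/p^*+\sqrt{\gamma/2}\bigr).\tag{7}$$

This is trivial if $e_t>1/2$, so suppose $e_t\le1/2$. Abbreviate $a_t,x_t,e_t$ to $a,x,e$.

For a distribution $\lambda$ over player 2's histories at the start of period $t+1$, let $\Phi(\lambda)$ be player 1's optimal continuation value against $\tau$. This is a supremum of $\lambda$-expectations of functions with values in $[0,\bar V]$. So $\Phi$ is $\bar V$-Lipschitz in total variation distance.

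For $w\in W(a,x)$, let $\lambda_{wy}$ be the posterior after $h_t^*\cdot(a,w,y)$, further conditioned on $b_t=x$. Conditioning on whether $b_t=x$ gives

$$V(h_t^*,a)\le M+\delta\sum_{w,y}\pi(w,y\mid a,x)\,\Phi(\lambda_{wy})+e\bar V.\tag{8}$$

Under $\lambda_{wy}$, player 2's history before period $t$ has a law that does not depend on $y$. His signal $z_t$ is independent of that history and has law $\pi_Z(\cdot\mid a,x,w,y)$. By Pinsker's and Jensen's inequalities, the average distance between $\lambda_{wy}$ and $\lambda_{wy^*}$, with weights $\pi(w,y\mid a,x)$, is at most $\sqrt{\gamma/2}$.

The distance between $\lambda_{wy^*}$ and the posterior at $h_{t+1}^*=h_t^*\cdot(a,w,y^*)$ is the posterior probability $d_w$ that $b_t\ne x$. Let $c_w$ be the subjective probability, given $h_t^*$ and $a$, that $b_t\ne x$ and the signals are $(w,y^*)$. Then $\sum_wc_w\le e$ and

$$d_w\le\frac{c_w}{(1-e)\,\pi(w\mid a,x)\,p^*}.$$

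Hence $\sum_w\pi(w\mid a,x)d_w\le2e/p^*$. Applying the Lipschitz property twice in (8) proves (7).

Now put $v_t=\mathbb EV(h_t^*)\in[m\bar V,\bar V]$. By (7),

$$\Lambda(s)\ge(1-\delta)v_t+\delta(v_t-v_{t+1})-M-\bar V\bigl(3\,\mathbb Ee_t/p^*+\sqrt{\gamma/2}\bigr).$$

The first term is at least $m$ and the second telescopes. Average over $t$ and apply Proposition 1.

*Part 3.* Choose $g$ as in (6). Since $W$ is a singleton, $h_t^*,a_t,x_t,e_t$ are deterministic. Fix $t$ and $j\ge0$. Let $D_j$ be the event that player 2 plays $x_t,\ldots,x_{t+j-1}$ and then does not play $x_{t+j}$. I claim that, at $h_t^*$, this event has subjective probability at most $p^{-j}e_{t+j}$ under *every* continuation strategy of player 1.

Let $k$ be a history of player 2 at the start of period $t$, and let $\mathbf z\in Z^j$. Let $k_i$ be $k$ extended by the actions $x_t,\ldots,x_{t+i-1}$ and the first $i$ signals in $\mathbf z$. Put

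$$S_j=\sum_k\mu_{h_t^*}(k)\sum_{\mathbf z}\Bigl[\prod_{i=0}^{j-1}\tau(k_i)(x_{t+i})\Bigr]\bigl(1-\tau(k_j)(x_{t+j})\bigr).$$

Under any continuation strategy, the probability of $D_j$ is obtained by multiplying each summand by the probability of $\mathbf z$ when that strategy faces the fixed actions $x_t,\ldots,x_{t+j-1}$. It is therefore at most $S_j$.

If player 1 plays $a_t,\ldots,a_{t+j-1}$, then by T(a) the probability that he reaches $h_{t+j}^*$ and $D_j$ occurs is at least $p^jS_j$. That probability is also at most $e_{t+j}$. This proves the claim.

Thus, whatever player 1 does, he believes that player 2 will play $x_t,\ldots,x_{t+L-1}$ except with probability at most $\zeta_t=\sum_{j=0}^{L-1}p^{-j}e_{t+j}$. Let $C_t=\sum_{j=1}^{L-1}\delta^j\max_au(a,x_{t+j})$. Then

$$V(h_t^*,a_t)\le u(a_t,x_t)+C_t+\bar V(\delta^L+\zeta_t).$$

Playing best replies to these $L$ actions shows that

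$$V(h_t^*)\ge\max_au(a,x_t)+C_t-\bar V\zeta_t.$$

So $\Lambda(s)\ge\rho-\bar V(\delta^L+2\zeta_t)$ for every $t$. By Proposition 1, the averages of the $\zeta_t$ have limit superior at most $Lp^{-L}\eta$. *Q.E.D.*

PROOF OF PROPOSITION 3: Case 3 of the Theorem shows that statement 1 implies statement 2.

Conversely, suppose that (2) fails at $(a^0,b^0)$. Then for each $y$ there is a $b_y\ne b^0$ with $\pi(y\mid a^0,b_y)\ge\pi(y\mid a^0,b^0)$. Let $u(a,b)=1$ if exactly one of $a=a^0$ and $b=b^0$ holds, and let $u(a,b)=0$ otherwise. No action is weakly dominant.

Take the belief $\tau^c$. Let $s$ play $a^0$ when $\beta_h(b^0)\le1/2$ and some other action otherwise. This is a best response for $\delta=0$. (It is one for every $\delta$ if the law of $y$ does not depend on player 1's action.)

Let the conventional strategies be $s$ and the constant pure strategies of both players. Conventional Prediction holds by Section 2.3. It remains to check property 2 of diversity for $s$.

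Under any script, $s$ begins with $a^0$. As long as it plays $a^0$, it is fed one fixed signal $y$. The posterior of $b_y$ is then at least that of $b^0$, so the latter never exceeds $1/2$. Hence $a_t=a^0$ for all $t$, and a constant profile plays $(a_t,g(a_t))$. So statement 2 fails. *Q.E.D.*

PROOF OF PROPOSITION 4: *Monitoring.* Let $A=B=\{0,1\}$ and $w=(a,b)$. Let $Y=\{1,\ldots,240\}$ and $Z=\{0\}\cup Y$. Fix $r\in(0,1/4]$. Regardless of the actions, $y$ is uniform. Given $y$, the signal $z$ is 0 with probability $1-2r$, a copy of $y$ with probability $r$, and a fresh uniform draw from $Y$ with probability $r$.

Assumption T holds for any choice of $y^*$. Here $p^*=1/240$ and $R_{ab}^\beta=\beta(b)$, so $\kappa$ does not depend on $r$. Direct calculation gives $\gamma\le r\log241$.

Divide time into consecutive blocks, block $k$ having length $k$. Call the $y$ signals in block $k$ *lumpy* if some value occurs at least $k/20$ times, and *flat* if none occurs more than $k/120$ times. Say that there is an *alarm* in block $k$ if some nonzero value of $z$ occurs at least $rk/40$ times.

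Given lumpy signals, some nonzero value of $z$ has expected count at least $rk/20$. Given flat signals, each has expected count at most $rk/80$. Let $c=2(r/80)^2$. By Hoeffding's inequality, an alarm has conditional probability at least $1-e^{-ck}$ given any lumpy sequence, and at most $240e^{-ck}$ given any flat sequence.

*Payoffs and belief.* Choose $d\in(0,1/4]$ with $(1-2d)e^c>1$. Let $u(0,0)=1-d/2$, $u(1,1)=d/2$, and $u=0$ otherwise. Then $M=0<m$. Action 0 is a stage best reply to $\beta$ iff $\beta(0)\ge d/2$.

Under $\tau$, player 2 mixes equally in block 1. In each period of block $k+1$, he independently departs from his last action of block $k$. The probability of departure is $1/(4k)+d$ if there was an alarm in block $k$, and $1/(4k)$ otherwise.

Let $s$ play 0 iff $\beta_h(0)\ge d/2$. The forecast depends only on the recorded $b$'s and $y$'s, all sequences of which have positive probability, so this rule defines $s$ at every history. Player 1's actions affect neither his information nor player 2's believed behavior. So $s$ is a best response for every $\delta$.

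Let the conventional strategies be the rewirings of $s$. They are pure and include $s$. A rewiring of a rewiring is a rewiring, so the set is closed under rewiring and is diverse.

*Behavior of $s$ after a lumpy block.* Under $\tau$, the $z$ signals of block $k$ enter the likelihood of player 1's history only through the $y$ signals of block $k$ and the actions in block $k+1$. A departure in block $k+1$ raises the odds of an alarm in block $k$. A period without departure multiplies those odds by a factor in $[1-2d,1]$.

After a lumpy block $k$, the odds are thus at least $(e^{ck}-1)(1-2d)^k$ throughout block $k+1$. For large $k$ this exceeds 1, and then $\beta_h(0)\ge d/2$ whichever action ended block $k$. So, for all large $k$, $s$ plays 0 throughout block $k+1$ whenever block $k$ is lumpy.

*Prediction.* Fix a conventional profile. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely every sufficiently late block has flat $y$ signals and has $z=0$ in at least two fifths of its periods.

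When $z=0$, the private signal that player 2 feeds to his copy of $s$ takes one of at most $\#A\cdot\#W=8$ values. His simulated blocks are therefore eventually lumpy. So he eventually plays forever the action $\bar b$ into which he translates 0. By Lévy's zero-one law, the true conditional probability of $b_t=\bar b$ given $h_t$ tends to 1.

Player 1's actual blocks are eventually flat, and he eventually sees no departures. His posterior probability of an alarm in block $k$ is then at most $240e^{-ck}$, so $\beta_{h_t}(\bar b)\to1$. Every history that occurs is possible. Hence Conventional Prediction holds. *Q.E.D.*

PROOF OF PROPOSITION 5: Take $g$ as in (6), and construct $x$ recursively. Given $x_1,\ldots,x_{t-1}$, the unconditional law $\alpha_t$ of player 1's period $t$ action can be computed to any precision.

- If $t$ is not a square, choose $x_t$ with $u(\alpha_t,x_t)\le\min_bu(\alpha_t,b)+1/t\le m+1/t$.
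- If $t$ is a square, find an $a$ with $\alpha_t(a)\ge1/\#A-1/t$, and put $x_t=g(a)$.

The sequence is computable. Take expectations under $(\sigma,x)$, and let $e_t=1-\beta_{h_t}(x_t)$ be the error at the realized history. By the hypothesis on $\pi$ and compactness, the distance in Definition 1 is at least a positive constant times $e_t$. So $\mathbb Ee_t\to0$.

Let $U(h)$ be the subjective continuation payoff of $\sigma$. Given $h_t$, the subjective and true laws of $(a_t,b_t,w_t,y_t)$ are at total variation distance $e_t$. Therefore

$$\bigl|\mathbb EU(h_t)-u(\alpha_t,x_t)-\delta\,\mathbb EU(h_{t+1})\bigr|\le\bar V\,\mathbb Ee_t\to0.$$

Iterate this inequality. Since the gaps between squares grow without bound, as $t\to\infty$ through the squares,

$$\mathbb EU(h_t)\le u(\alpha_t,x_t)+\delta m\bar V+o(1).$$

Playing a best reply to $x_t$, and a maxmin mixed action thereafter, gives

$$V(h_t)\ge\max_au(a,x_t)-e_t+\delta m\bar V.$$

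Along the squares, then, $\mathbb E[V(h_t)-U(h_t)]\ge\rho/\#A-o(1)$. Almost surely, $h_t$ has positive probability under $(\sigma,\tau)$. So uniform $\varepsilon$ optimality requires $\varepsilon\ge\rho/\#A$. *Q.E.D.*
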